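\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Fractional Graph-Laplacian Learning for General Densities:\\ A Hitting-Time Criterion and the Critical Dimension Six}
\author{Claude}
\date{Autonomous unpublished manuscript}

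\begin{document}
\maketitle

\begin{abstract}
Fractional Laplacian learning extends finitely many labels to a cloud of $n$ points by minimizing $\langle u,L_n^su\rangle$, where $L_n$ is a graph Laplacian with length scale $\eps_n$. Its continuum theory has been developed for densities bounded away from zero. We treat every Lipschitz density with connected positivity set and find a necessary and sufficient condition for consistency: $n\eps_n^{2s}\to0$ and, if $s>2$, uniform integrability of $\tau_n^{s-2}$, where $\tau_n$ is the time that the random walk on the graph needs to reach a fixed ball. The second condition limits $s$ from above. For the unnormalized Laplacian and \emph{every} such density on $\R^d$ with bounded derivatives of all orders, the problem is ill-posed when $s>3$, for every length scale and even after outliers are removed. Since $s>d/2$ is necessary, no order is consistent in dimension $d\geq6$. If two coordinates of the data are independent Gaussian noise, the output is then asymptotically no more accurate than a constant, for any fixed number of labels. The numbers three and six are sharp. Normalization removes the barrier: on trimmed samples from Gaussian mixtures, every order $s>d/2$ of the random-walk Laplacian is consistent for suitable $\eps_n$, in every dimension.
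\end{abstract}

\section{Introduction}

A graph-based learning algorithm is asymptotically consistent if its output converges, as unlabelled data accumulate, to the solution of a continuum problem that still sees the labels. Knowing when this happens tells us how to choose the parameters of the algorithm, and whether a good choice exists.

Let $\Omega_n=\{x_i\}_{i=1}^n$ be an iid sample from a density $\rho$ in dimension $d$. Join points that are closer than $\eps_n$, and suppose that $N$ points carry labels, with $N$ fixed. Laplace learning \cite{ZGL} picks the extension of the labels with the least Dirichlet energy $\langle u,L_nu\rangle$. For $d\geq2$ this is ill-posed as $n\to\infty$: spikes fit the labels at a cost that tends to zero \cite{NSZ}. The remedy proposed in \cite{ZB}, which keeps the problem linear, is to minimize
\[
\langle u,L_n^su\rangle\qquad\text{with } s>d/2.
\]
Weihs and Thorpe \cite{WT} justified it for the unnormalized Laplacian and smooth positive densities on the torus. They proved consistency for large $s$ (in particular $s>2d+9$) and a range of $\eps_n$, proved ill-posedness for $n\eps_n^{2s}\to\infty$, and conjectured that $\eps_n\approx n^{-1/(2s)}$ is the true threshold. In this picture the only obstruction comes from high frequencies, and any dimension can be handled by raising $s$.

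A continuous density on $\R^d$ is never bounded away from zero. We ask when the method is consistent for such densities, and find a second obstruction, which comes from low frequencies. Let $\tau_n$ be the time at which the stationary random walk generated by $-L_n$ first enters a fixed ball. Theorem~\ref{thm:criterion} states that the method is consistent if and only if
\[
n\eps_n^{2s}\to0\qquad\text{and}\qquad \lim_{T\to\infty}\limsup_{n\to\infty}\Ex\big[\tau_n^{s-2};\,\tau_n>T\big]=0 .
\]

The following heuristic shows what the second condition means. For the unnormalized Laplacian, a region of unit size and density $\delta$ has mass $\delta$ and holds the walk for a time $1/\delta$. It contributes $\delta^{3-s}$ to the expectation, which suggests a barrier at $s=3$. We prove three results on this barrier.
\begin{enumerate}
\item It is universal. For every smooth density on $\R^d$ in our class, the problem is ill-posed when $s>3$. In dimension $d\geq6$ it is therefore ill-posed for all $s$ (Theorem~\ref{thm:barrier}).
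\item More labels need not help. For Gaussian data, and more generally for smooth densities with two Gaussian noise coordinates, the output is no more accurate than a constant for every $N$ (Theorem~\ref{thm:nolearning}).
\item It is sharp, and it depends on the normalization. On trimmed samples from light-tailed densities, the unnormalized Laplacian is consistent for $d/2<s<3$ and the random-walk Laplacian for all $s>d/2$, provided that $n\eps_n^{2s}\to0$ (Theorem~\ref{thm:light}).
\end{enumerate}
The barrier is already present in the continuum problem. It is not caused by a few exceptional sample points, and deleting such points does not remove it.

Section~\ref{sec:back} collects background material and discusses related works. Section~\ref{sec:main} gives the setting, the assumptions and the main results. Section~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:back}

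Throughout, $d\geq2$ and $\X$ is either $\R^d$ or the unit torus, with distance $|x-y|$. We write $\mu=\rho\dd x$ and $\mu_n=\frac1n\sum_{i\leq n}\delta_{x_i}$.

\subsection{Transport to the Sample}\label{subsec:transport}

When $\mu$ has unbounded support, no map with bounded displacement transports it to $\mu_n$. As in \cite{CGT}, we transport a histogram instead. Partition $\X$ into cubes $Q$ of side $h_n$ and let $\rho_n=\mu_n(Q)/h_n^d$ on $Q$. Split each occupied cube into sets of equal volume, one for each of its sample points, and let $T_n$ send each set to its point. Then
\[
(T_n)_\#(\rho_n\dd x)=\mu_n,\qquad |T_nx-x|\leq\sqrt d\,h_n .
\]

\begin{lemma}[Histograms]\label{lem:hist}
Let $\rho$ be a Lipschitz probability density, $h_n\to0$ and $nh_n^d/\log n\to\infty$. Almost surely, $\rho_n\to\rho$ locally uniformly and in $L^1(\X)$, and $\|\rho_n\|_\infty\leq 8\|\rho\|_\infty$ for large $n$.
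\end{lemma}

\begin{proof}
By Bernstein's inequality, $\mathbb P(|\mu_n(Q)-\mu(Q)|>\delta h_n^d)\leq2e^{-c_\delta nh_n^d}$. A compact set meets $O(n)$ cubes, so the Borel--Cantelli lemma gives locally uniform convergence. Scheff\'e's lemma gives convergence in $L^1$. With $k=\lceil e^2\|\rho\|_\infty nh_n^d\rceil$, a cube $Q$ contains $k$ or more points with probability at most $(en\mu(Q)/k)^k\leq n\mu(Q)e^{2-k}$. This is summable over $Q$ and $n$.
\end{proof}

\subsection{Nonlocal Dirichlet Energies}

For a bounded, compactly supported $\eta:[0,\infty)\to[0,\infty)$, let $\eta_\eps=\eps^{-d}\eta(\cdot/\eps)$ and $\sigma_\eta=\frac1d\int_{\R^d}\eta(|z|)|z|^2\dd z$. We use the following compactness and $\liminf$ result.

\begin{theorem}[\cite{BBM,Ponce1,Ponce2}]\label{thm:ponce}
Let $U\subset\R^d$ be a ball, $\sigma_\eta>0$ and $\epsilon_j\to0$. Suppose that $v_j$ is bounded in $L^2(U)$ and that
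\[
I_j=\frac1{\epsilon_j^2}\iint_{U\times U}\eta_{\epsilon_j}(|x-y|)(v_j(x)-v_j(y))^2\dd x\dd y
\]
is bounded. Then $v_j$ is precompact in $L^2(U)$. If $v_j\to v$, then $v\in H^1(U)$ and $\liminf_jI_j\geq\sigma_\eta\int_U|\nabla v|^2$.
\end{theorem}

\subsection{Related Works}

Powers of the graph Laplacian were proposed for semi-supervised learning in \cite{ZB}. Dunlop, Slep\v{c}ev, Stuart and Thorpe \cite{DSST} proved $\Gamma$-convergence of the energies of $(\kappa+L_n)^s$ in the $TL^2$ topology of \cite{GTS}, and showed that finitely many labels are lost when $\eps_n$ is too large. The closest work to ours is \cite{WT}, whose approach is extended to hypergraphs in \cite{WBT}. For first-order $p$-energies the threshold $n\eps_n^p\approx1$ was found in \cite{ST}, and uniform Sobolev inequalities are proved in \cite{MvG}. These results concern bounded domains or the torus. For Gaussian data, \cite{ZKT} proves pointwise convergence of a normalized first-order energy. In spectral clustering with a fixed kernel, \cite{vLBB} showed that normalized Laplacians are consistent in cases where the unnormalized one is not. Our theorems give a separation of this kind in semi-supervised learning, with a different cause.

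Several of our tools have well-known sources. Regularity and heat kernel estimates on random geometric graphs appear in \cite{CGTL,AV,RR}. We prove the interior estimates that we need by the compactness method of \cite{AL}, and combine them with a duality argument in the manner of \cite{Stampacchia}. The convergence of functions of $L_n$ follows the scheme of \cite{KS}. That moments of hitting times are tied to the bottom of the spectrum is classical \cite{Mao,LLL}. Our tail bound for $\tau_n$ is a weak Poincar\'e argument as in \cite{RW}, and localizing by Chebyshev-type polynomials goes back to \cite{Carne}. To our knowledge, the characterization of consistency by hitting times and the barrier at $s=3$ are new.

\section{Main Results}\label{sec:main}

\subsection{Notation and Setting}

\subsubsection{Graph Setting}

Let $\Omega=\{\rho>0\}$. The letter $K$ always denotes a compact subset of $\Omega$. The full graph may be disconnected where $\rho$ is small, and we want to allow the removal of outliers. We therefore work on a vertex set $V_n\subset\Omega_n$. For $x,y\in V_n$ let
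\[
a_{xy}=\frac{2\,\eta_{\eps_n}(|x-y|)}{\sigma_\eta n\eps_n^2},\qquad \deg_n(x)=\frac1n\sum_{y\in V_n}\eta_{\eps_n}(|x-y|).
\]
For $\alpha\in\{0,1\}$ define
\[
L_nu(x)=\frac1{\deg_n(x)^\alpha}\sum_{y\in V_n}a_{xy}(u(x)-u(y)),\qquad m_n=\frac1n\sum_{x\in V_n}\deg_n(x)^\alpha\delta_x .
\]
The case $\alpha=0$ is the unnormalized Laplacian of \cite{DSST,WT}, and $\alpha=1$ is the random-walk Laplacian. In both cases $L_n$ is self-adjoint on $L^2(m_n)$, with quadratic form
\[
\cD_n(u)=\langle u,L_nu\rangle=\frac1{2n}\sum_{x,y\in V_n}a_{xy}(u(x)-u(y))^2 .
\]

In the continuum, let $m=\rho^{1+\alpha}\dd x$. Let $L=-\rho^{-1-\alpha}\operatorname{div}(\rho^2\nabla\,\cdot)$ be the self-adjoint operator on $L^2(m)$ of the form $\cD(u)=\int_\Omega\rho^2|\nabla u|^2$, with form domain $\{u\in L^2(m)\cap H^1_{\rm loc}(\Omega):\cD(u)<\infty\}$. It need not have a spectral gap.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ for the inner product and norms of $m_n$ or $m$, according to context. For functions on the graph, $\max_K$ and the oscillation $\osc_K$ are taken over $K\cap V_n$. We say that $u_n\to u$ \emph{locally uniformly} if $u$ is continuous on $\Omega$ and $\max_K|u_n-u|\to0$ for every $K$.

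\subsubsection{Variational Problems}

Fix $s>0$ and a shift $\kappa\geq0$. Fractional Laplacian learning is the case $\kappa=0$, and $\kappa>0$ gives the shifted energies of \cite{DSST}. Let $\cH^s$ be the domain of $L^{s/2}$, and put
\[
\cE_n(u)=\|(\kappa+L_n)^{s/2}u\|_2^2,\qquad\cE(u)=\|(\kappa+L)^{s/2}u\|_2^2 .
\]
Bilinear forms are denoted by the same letters as their quadratic forms.

A \emph{labelling} consists of distinct points $z_1,\dots,z_N\in\Omega$, vertices $z_{n,i}\in V_n$ with $z_{n,i}\to z_i$, and labels $\ell\in\R^N$. The main example is $z_{n,i}=z_i=x_i$. Set
\begin{align*}
E_n&=\min\{\cE_n(u):u(z_{n,i})=\ell_i\text{ for }i\leq N\},\\
E_\infty&=\inf\{\cE(u):u\in\cH^s\cap C(\Omega),\ u(z_i)=\ell_i\text{ for }i\leq N\}.
\end{align*}
We denote the discrete minimizer by $u_n$ and call the functions in the second line \emph{competitors}.

\begin{definition}
The method is \emph{consistent} if the following hold for every labelling with non-constant $\ell$. First, $E_n\to E_\infty>0$. Second, all minimizing sequences of competitors converge locally uniformly to one function $u_\infty$, and $u_n\to u_\infty$ locally uniformly.
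\end{definition}

We use minimizing sequences because, without a spectral gap, the energy does not control the variance of $u$. When there is a gap, $u_\infty$ is the usual minimizer in $\cH^s$.

\subsubsection{The Random Walk}

Fix a closed ball $B\subset\Omega$. Given the graph, let $X_t$ be the Markov chain on $V_n$ with generator $-L_n$, started from its invariant law $\pi_n=m_n/m_n(V_n)$. Let
\[
\tau_n=\inf\{t\geq0:X_t\in B\}.
\]
The symbols $\mathbf P$ and $\Ex$ refer to the walk only. ``Almost surely'' refers to the sample.

\subsection{Assumptions}

The following assumptions are in force in all statements.
\begin{itemize}
\item[\textbf{M.1}] $\rho$ is a Lipschitz probability density on $\X$, and $\Omega=\{\rho>0\}$ is connected.
\item[\textbf{D.1}] The points $x_1,x_2,\dots$ are iid with law $\mu$.
\item[\textbf{W.1}] $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, vanishes on $(1,\infty)$, and $\int_{\R^d}\eta(|z|)\dd z=1$.
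\item[\textbf{L.1}] $\eps_n\to0$ and $n\eps_n^d/\log n\to\infty$.
\item[\textbf{G.1}] Almost surely, the graph on $V_n$ is connected for large $n$, and for every $K$ we have $K\cap\Omega_n\subset V_n$ for large $n$.
\end{itemize}

The largest connected component of the full graph satisfies G.1. Indeed, take $h_n\ll\eps_n$ in Lemma~\ref{lem:hist}. For large $n$, every $K$ lies in a connected union of occupied cubes that contains more than half of the sample, and points in adjacent cubes are neighbours.

\subsection{Main Results}

\begin{theorem}[Characterization of consistency]\label{thm:criterion}
Let $\alpha\in\{0,1\}$ and $s>0$. The following hold almost surely.
\begin{enumerate}
\item For $\kappa=0$, the method is consistent if and only if $n\eps_n^{2s}\to0$ and
\begin{equation}\label{eq:H}\tag{H}
\lim_{T\to\infty}\limsup_{n\to\infty}\Ex\big[\tau_n^{s-2};\,\tau_n>T\big]=0 .
\end{equation}
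Condition \eqref{eq:H} always holds when $s\leq2$.
\item For $\kappa>0$, the method is consistent if and only if $n\eps_n^{2s}\to0$.
\item Suppose that the method is consistent and that $x_1,\dots,x_N$ are labelled by a function $u^*\in\cH^s\cap C(\Omega)$. Then $\lim_{N\to\infty}\limsup_{n\to\infty}\max_K|u_n-u^*|=0$ for every $K$.
\end{enumerate}
\end{theorem}

\begin{remark}[The torus]
If $\rho$ is positive on the torus, then $\tau_n$ has exponential tails uniformly in $n$ (Lemma~\ref{lem:tight}), so \eqref{eq:H} holds for every $s$. The criterion then reduces to the threshold conjectured in \cite{WT}. This is why the second obstruction cannot be seen in that setting.
\end{remark}

Let $C_b^\infty$ denote the functions whose derivatives of all orders are bounded.

\begin{theorem}[The barrier at order three]\label{thm:barrier}
Let $\X=\R^d$, $\rho\in C_b^\infty(\R^d)$ and $\alpha=\kappa=0$. Give $x_1$ and $x_2$ the labels $0$ and $1$. If $s>3$, then almost surely $E_\infty=0$ and $E_n\to0$. If $d\geq6$, then almost surely $E_n\to0$ for every $s>0$, and the method is not consistent for any $s$, $\eps_n$ and $V_n$.
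\end{theorem}

No assumption is made on the tails, and the support may be compact. The next result shows how severe the failure can be.

\begin{theorem}[No number of labels suffices]\label{thm:nolearning}
Let $\X=\R^d$ and $\alpha=\kappa=0$. Suppose that in some Euclidean coordinates $\xi_1,\dots,\xi_d$,
\begin{equation}\label{eq:product}
\rho=e^{-(b_1\xi_1^2+b_2\xi_2^2)/2}\,\tilde\rho(\xi_3,\dots,\xi_d),\qquad b_1,b_2>0,\quad0<\tilde\rho\in C_b^\infty .
\end{equation}
Let $s>3$ or $s\leq d/2$; for $d\geq6$ this is no restriction. Let $u^*$ be bounded and almost everywhere continuous, and let $\gamma>0$. There is a deterministic $R<\infty$ such that, almost surely, for every $N$ the minimizer with labels $u^*(x_1),\dots,u^*(x_N)$ satisfies
\[
\liminf_{n\to\infty}\ \frac1n\sum_{x\in V_n,\ |x|\leq R}\big(u_n(x)-u^*(x)\big)^2\ \geq\ \operatorname{Var}_\mu(u^*)-\gamma .
\]
\end{theorem}

The variance is the error of the best constant predictor. Since $R$ depends on neither $n$ nor $N$, this error is made in a fixed ball. Condition \eqref{eq:product} holds for every non-degenerate Gaussian, and for every mixture of at most $d-1$ Gaussians with a common spherical covariance.

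For the positive result we say that $\rho$ has \emph{light tails} if, for some $a,C>0$,
\begin{equation}\label{eq:light}
0<\rho(x)\leq Ce^{-|x|^a}\quad\text{and}\quad\rho(x)\leq C\rho(tx)\qquad\text{for all }x\in\R^d,\ t\in[0,1].
\end{equation}
Finite mixtures of positive log-concave densities, such as Gaussian mixtures, have this property. We trim the sample at radii $R_n\to\infty$ with
\begin{equation}\label{eq:trim}
\frac{n\eps_n^d}{\log n}\min_{|x|\leq R_n}\rho(x)\to\infty,\qquad\eps_n\|\nabla\log\rho\|_{L^\infty(B(0,R_n+1))}\to0 .
\end{equation}
Any sufficiently slowly growing sequence will do. The fraction of points removed tends to zero.

\begin{theorem}[Sharpness and normalization]\label{thm:light}
Assume \eqref{eq:light} and \eqref{eq:trim}, let $\kappa=0$, and let $V_n=\{x\in\Omega_n:|x|\leq R_n\}$. Then G.1 holds. If $n\eps_n^{2s}\to0$, the method is almost surely consistent in each of the following cases:
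\begin{enumerate}
\item $\alpha=0$ and $s<3$;
\item $\alpha=1$, with no upper bound on $s$.
\end{enumerate}
\end{theorem}

A length scale with L.1 and $n\eps_n^{2s}\to0$ exists exactly when $s>d/2$. Hence, for a Gaussian mixture, some power of the unnormalized Laplacian can be made consistent if and only if $d\leq5$. The random-walk Laplacian, and the shifted energies, can be made consistent in every dimension.

\begin{remark}[Scope]
Theorem~\ref{thm:criterion} also applies at $s=3$, and to the untrimmed largest component in the cases of Theorem~\ref{thm:light} with $s>2$. We do not evaluate \eqref{eq:H} there. Without trimming, that would require control of the walk where the graph is close to critical percolation. In all our results $N$ is fixed while $n\to\infty$.
\end{remark}

\section{Proofs}\label{sec:proofs}

We first prove local compactness and interior estimates that do not depend on the graph outside a compact set. We then bound the low frequencies by hitting times. The last four subsections prove the four theorems.

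Choose $h_n$ with $h_n/\eps_n\to0$ and $nh_n^d/\log n\to\infty$. Fix a sample for which G.1 and the conclusions of Lemma~\ref{lem:hist} hold. Statements about graphs are meant for large $n$. The constants $C,c>0$ may depend on the compact sets involved, but not on $n$ or on the functions being estimated. We often write $\eps$ for $\eps_n$.

\subsection{Background Results}

By Lemma~\ref{lem:hist} and the monotonicity of $\eta$, the degrees $\deg_n$ are bounded and converge to $\rho$ locally uniformly. Thus $m_n$ and $\mu_n$ are comparable on each $K$, and $\limsup_nm_n(V_n\setminus K)$ is small when $K$ is large. Also,
\begin{equation}\label{eq:top}
\sum_ya_{xy}\leq C\eps^{-2},\qquad\|L_n\|_{2\to2}\leq C_1\eps^{-2},\qquad\cE_n(\one_{\{x\}})\leq\frac C{n\eps^{2s}},
\end{equation}
where $C_1$ is deterministic. By L.1, the last bound gives
\begin{equation}\label{eq:smalls}
E_n\to0\quad\text{for every labelling if }s\leq d/2 .
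\end{equation}

The space $C_c^\infty(\Omega)$ is a core for $\cD$. To see this, truncate $u$ so that it is bounded. Multiply it by a cut-off $\chi(x/R)$, whose energy is at most $CR^{-2}\int\rho^2$. Then multiply by $\zeta(\rho/\delta)$, where $\zeta$ is smooth, $\zeta=0$ on $[0,1]$ and $\zeta=1$ on $[2,\infty)$. On a ball, the energy of this factor is at most $C$ times the volume of $\{\delta<\rho<2\delta\}$ in that ball, which tends to zero with $\delta$. Finally, mollify. Since $\Omega$ is connected, the kernel of $L$ consists of the constants.

For a function $u$ on $V_n$, define
\[
\|u\|_{x,r}^2=\frac1{|B(x,r)|}\int_{B(x,r)}(u\circ T_n)^2\dd y,\qquad\Phi_{x,r}(u)=\min_{c\in\R}\|u-c\|_{x,r}.
\]

\begin{lemma}[Local limits]\label{lem:local}
Let $n_j\to\infty$, $y_j\to y$ and $r_j\to r\in[0,1/4]$, with $\overline B(y,r)\subset\Omega$ and $\epsilon_j:=\eps_{n_j}/r_j\to0$. Let $u_j:V_{n_j}\to\R$ have $\|u_j\|_{y_j,r_j}$ bounded, and suppose that either $r_j^{2-d}\cD_{n_j}(u_j)$ or $r_j^2\|L_{n_j}u_j\|_{y_j,r_j}$ is bounded. Put $U=B(0,1/2)$, $\varrho=\rho(y+r\,\cdot)$ and $v_j=u_j\circ T_{n_j}(y_j+r_j\,\cdot)$. Then, along a subsequence, $v_j\to v$ in $L^2(U)$ with $v\in H^1(U)$, and
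\begin{equation}\label{eq:weak}
r_j^{2-d}\Big\langle L_{n_j}u_j,\varphi\Big(\frac{\cdot-y_j}{r_j}\Big)\Big\rangle\to\int_U\varrho^2\nabla v\cdot\nabla\varphi\qquad\text{for all }\varphi\in C_c^\infty(U).
\end{equation}
\end{lemma}

\begin{proof}
Let $S_jx=(T_{n_j}(y_j+r_jx)-y_j)/r_j$ and $\varrho_j=\rho_{n_j}(y_j+r_j\,\cdot)$. Then $\|S_j-\mathrm{Id}\|_\infty=o(\epsilon_j)$ and $\varrho_j\to\varrho$ uniformly on $U$. The part of $r_j^{2-d}\cD_{n_j}(u_j)$ that comes from $B(y_j,r_j/2)$ is
\[
Q_j(v_j)=\frac1{\sigma_\eta\epsilon_j^2}\iint_{U\times U}\eta_{\epsilon_j}(|S_jx-S_jx'|)(v_j(x)-v_j(x'))^2\varrho_j(x)\varrho_j(x')\dd x\dd x'.
\]
It is bounded under the first hypothesis. Under the second, take a $C/r_j$-Lipschitz cut-off $\chi$ that equals one on $B(y_j,2r_j/3)$ and is supported in $B(y_j,3r_j/4)$. The identity
\[
\cD_n(\chi u)=\langle L_nu,\chi^2u\rangle+\frac1{2n}\sum_{x,x'}a_{xx'}u(x)u(x')(\chi(x)-\chi(x'))^2
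\]
and \eqref{eq:top} give $\cD_{n_j}(\chi u_j)\leq Cr_j^{d-2}$. So $Q_j(v_j)$ is again bounded.

For each $\delta>0$ and large $j$,
\[
\eta\Big(\frac{|x-x'|}{\epsilon_j}+\delta\Big)\leq\eta\Big(\frac{|S_jx-S_jx'|}{\epsilon_j}\Big)\leq\eta\Big(\Big(\frac{|x-x'|}{\epsilon_j}-\delta\Big)_+\Big).
\]
The lower bound and Theorem~\ref{thm:ponce} give a limit $v\in H^1(U)$. Apply that theorem on small disjoint balls that cover almost all of $U$, and let $\delta\to0$. This gives
\begin{equation}\label{eq:liminfQ}
\liminf_jQ_j(v_j)\geq Q(v):=\int_U\varrho^2|\nabla v|^2 .
\end{equation}
The two kernel bounds and Taylor's formula give $Q_j(\varphi\circ S_j)\to Q(\varphi)$. Now apply \eqref{eq:liminfQ} to $v_j+t\varphi\circ S_j$ and cancel the terms in $t^2$. Every limit point $A$ of $Q_j(v_j,\varphi\circ S_j)$ satisfies $C+2tA\geq2tQ(v,\varphi)$ for all $t\in\R$. Hence $A=Q(v,\varphi)$, which is \eqref{eq:weak}.
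\end{proof}

\begin{lemma}[Local Poincar\'e inequality]\label{lem:poincare}
For every $K$ and all $u$, we have $\min_c\|(u-c)\one_K\|_2^2\leq C\cD_n(u)$.
\end{lemma}

\begin{proof}
Let $O\supset K$ be a connected finite union of small open balls whose doubles have closure in $\Omega$. If the claim fails, there are $n_j\to\infty$ and $u_j$ with $\cD_{n_j}(u_j)\to0$ such that $u_j\circ T_{n_j}$ has mean zero and norm one in $L^2(O)$. By Lemma~\ref{lem:local} and \eqref{eq:liminfQ}, a subsequence converges in $L^2(O)$ to a function that is constant on each ball, hence on $O$. This is a contradiction.
\end{proof}

\subsection{Discrete Regularity}

\begin{lemma}[Decay of the oscillation]\label{lem:decay}
There is $\theta\in(0,1/4)$, and for every $K$ there is $M\geq2/\theta$, such that for all $n\geq M$, $x\in K$, $r\in[M\eps,1/M]$ and $u$,
\[
\Phi_{x,\theta r}(u)\leq\theta^{1/2}\Phi_{x,r}(u)+Mr^2\|L_nu\|_{x,r}.
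\]
\end{lemma}

\begin{proof}
A harmonic function $v$ on $U=B(0,1/2)$ with $\int_Uv^2\leq|B(0,1)|$ oscillates by at most $C_d\theta$ on $B(0,\theta)$. Choose $\theta$ with $C_d\theta<\theta^{1/2}$. Suppose that the claim fails for $M=j$ at $(n_j,y_j,r_j,u_j)$, for all large $j$. Normalize so that $\|u_j\|_{y_j,r_j}=\Phi_{y_j,r_j}(u_j)=1$. The left side is at most $\theta^{-d/2}$, so $r_j^2\|L_{n_j}u_j\|_{y_j,r_j}\to0$. Along a subsequence Lemma~\ref{lem:local} applies with $r=0$, and by \eqref{eq:weak} the limit $v$ is harmonic. Thus $\Phi_{y_j,\theta r_j}(u_j)<\theta^{1/2}$ for some $j$, a contradiction.
\end{proof}

Let $K^\delta$ be the closed $\delta$-neighbourhood of $K$. Let $P_\Lambda$ be the spectral projection of $L_n$, or of $L$, onto $[0,\Lambda]$. We write $\cB_n(\Lambda)$ and $\cB(\Lambda)$ for the two ranges.

\begin{lemma}[Interior estimates]\label{lem:interior}
\leavevmode
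\begin{enumerate}
\item If $K^\delta\subset\Omega$, then for all $u$ and all vertices $x,y\in K$,
\[
|u(x)|+\frac{|u(x)-u(y)|}{(|x-y|+\eps)^{1/2}}\leq C\Big(\|u\one_{K^\delta}\|_2+\max_{K^\delta}|L_nu|\Big).
\]
\item If $1\leq\Lambda\leq c\eps^{-2}$ and $u\in\cB_n(\Lambda)$, then $\max_K|u|\leq C\Lambda^{d/4}\|u\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Solve the formula for $L_nu(x)$ for $u(x)$. For vertices $x\in K$, radii $2\eps\leq r\leq M\eps$ and any constant $c_0$, this gives
\begin{equation}\label{eq:point}
|u(x)-c_0|\leq C\|u-c_0\|_{x,r}+C\eps^2|L_nu(x)|.
\end{equation}

1. Let $G$ be the bracket on the right side and $r_0=\min\{1/M,\delta/2\}$. Iterating Lemma~\ref{lem:decay} gives $\Phi_{x,r}(u)\leq CGr^{1/2}$ for $2\eps\leq r\leq r_0$. Let $\bar u_{x,r}$ be the mean of $u\circ T_n$ on $B(x,r)$. Summing the differences of these means along a geometric sequence of radii, and using \eqref{eq:point} at the smallest, we get $|u(x)-\bar u_{x,r}|\leq CGr^{1/2}$. The choice $r=r_0$ bounds $|u(x)|$. For nearby $x,y$, take $r=2(|x-y|+\eps)$ and use $|\bar u_{y,r}-\bar u_{x,2r}|\leq C\Phi_{x,2r}(u)$. For distant $x,y$ the bound on $|u|$ suffices.

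2. Fix a vertex $x\in K$. Let $A(r)$, $\Phi(r)$ and $S$ be the suprema of $\|u\|_{x,r}$, $\Phi_{x,r}(u)$ and $|u(x)|$ over the unit ball of $\cB_n(\Lambda)$. This ball is invariant under $L_n/\Lambda$. Hence, for $M\eps\leq r\leq1/M$,
\[
\Phi(\theta r)\leq\theta^{1/2}\Phi(r)+M\Lambda r^2A(r),\qquad A(\theta r)\leq A(r)+\theta^{-d/2}\Phi(r).
\]
So $Z=A+\theta^{-d/2}(1-\theta^{1/2})^{-1}\Phi$ satisfies $Z(\theta r)\leq(1+C\Lambda r^2)Z(r)$. Start at $r=\Lambda^{-1/2}/M$, where $Z\leq C\Lambda^{d/4}$, and iterate until $r<M\eps$. The product of the factors is bounded. Now \eqref{eq:point} gives $S\leq C\Lambda^{d/4}+C\eps^2\Lambda S$, and the last term can be absorbed if $c$ is small.
\end{proof}

For $s>d/2$ and $\Lambda\geq1$ we deduce the high-frequency bound
\begin{equation}\label{eq:high}
\max_K|u-P_\Lambda u|\leq C\Big(\Lambda^{d/4-s/2}+\sqrt{n\eps^{2s}}\Big)\cE_n(u)^{1/2}.
\end{equation}
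Indeed, apply Lemma~\ref{lem:interior}(2) to the dyadic spectral blocks between $\Lambda$ and $c\eps^{-2}$. The remaining part $v$ satisfies $\max_K|v|\leq C\sqrt n\|v\|_2\leq C\sqrt n\,\eps^s\cE_n(u)^{1/2}$.

The next estimate replaces the spectral gap. Its right side involves only $L_nu$, and the only global norm in it is that of $L^1$.

\begin{proposition}[Oscillation bound]\label{prop:osc}
For every $K$ there is a compact $K'\subset\Omega$ such that, for all $u$ and all vertices $x,y\in K$,
\[
|u(x)-u(y)|\leq C(|x-y|+\eps)^{1/2}\Big(\|L_nu\|_1+\max_{K'}|L_nu|\Big).
\]
Moreover, for each integer $J\geq0$ and all $u\in\cB_n(2)$,
\begin{equation}\label{eq:SJ}
\max_K|u|\leq C\Big(\sum_{j=0}^{J-1}\|L_n^ju\|_1+\|L_n^Ju\|_2\Big).
\end{equation}
\end{proposition}

\begin{proof}
Choose $\delta$ with $K':=K^{5\delta}\subset\Omega$. Let $F$ be supported in $K^\delta$, with $m_n$-mean zero and $\|F\|_2=1$. Since the graph is connected, we can solve $L_ng=F$. By Lemma~\ref{lem:poincare}, $\cD_n(g)=\langle F,g\rangle\leq C\cD_n(g)^{1/2}$. After adding a constant to $g$, the same lemma gives $\|g\one_{K'}\|_2\leq C$.

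The function $g$ is harmonic outside $K^\delta$. By Lemma~\ref{lem:interior}(1), $|g|\leq C$ on the shell $\{2\delta\leq\dist(\cdot,K)\leq4\delta\}$. No edge jumps over this shell, so the maximum principle gives $|g|\leq C$ on all of $V_n\setminus K^{4\delta}$. Therefore
\[
\langle u,F\rangle=\langle L_nu,g\rangle\leq C\Big(\|L_nu\|_1+\max_{K'}|L_nu|\Big).
\]
The supremum of the left side over $F$ is $\min_c\|(u-c)\one_{K^\delta}\|_2$. Lemma~\ref{lem:interior}(1), applied to $u-c$, gives the first claim.

We prove \eqref{eq:SJ} by induction on $J$, for all $K$ at once. The case $J=0$ is Lemma~\ref{lem:interior}(2). We may assume that $K$ contains a ball. Then
\[
\max_K|u|\leq C\|u\|_1+\osc_Ku\leq C\Big(\|u\|_1+\|L_nu\|_1+\max_{K'}|L_nu|\Big),
\]
and we apply the induction hypothesis to $L_nu$ on $K'$.
\end{proof}

\subsection{Compactness and Recovery Sequences}

Define isometries from $L^2(m_n)$ and $L^2(m)$ into $L^2(\X)$ by
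\[
\iota_nv=\rho_n^{1/2}\,(\deg_n^{\alpha/2}v)\circ T_n,\qquad\iota v=\rho^{(1+\alpha)/2}v,
\]
extended by zero outside $T_n^{-1}(V_n)$ and $\Omega$. We say that $v_n\to v$ \emph{strongly} if $\iota_nv_n\to\iota v$. The restrictions of a bounded, almost everywhere continuous function converge strongly to that function. Since $\|v_n\|_1=\int|\iota_nv_n|\,\iota_n1$, strong convergence implies convergence of $L^1$ norms.

\begin{lemma}[Functional calculus]\label{lem:calculus}
If $v_n\to v$ strongly and $\phi$ is bounded and continuous on $[0,\infty)$, then $\phi(L_n)v_n\to\phi(L)v$ strongly.
\end{lemma}

\begin{proof}
Let $\varphi\in C_c(\Omega)$ and $t>0$. The functions $w_n=(t+L_n)^{-1}\varphi$ have $\|w_n\|_2$ and $\cD_n(w_n)$ bounded. By Lemma~\ref{lem:local}, every subsequence has a further subsequence along which $w_n\circ T_n\to w$ in $L^2_{\rm loc}(\Omega)$. Fatou's lemma gives $w\in L^2(m)$, and \eqref{eq:liminfQ} on disjoint balls gives $\cD(w)<\infty$. By \eqref{eq:weak} and a partition of unity, $t\langle w,\zeta\rangle+\cD(w,\zeta)=\langle\varphi,\zeta\rangle$ for all $\zeta$ in the core $C_c^\infty(\Omega)$. Hence $w=(t+L)^{-1}\varphi$.

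The spectral measures of $\varphi$ for $L_n$ thus have convergent Stieltjes transforms and total masses, so they converge weakly to the spectral measure of $\varphi$ for $L$. By polarization, $\langle\phi(L_n)\varphi,\varphi'\rangle\to\langle\phi(L)\varphi,\varphi'\rangle$ for $\varphi'\in C_c(\Omega)$. Using $\phi^2$ shows that the norms converge too. This proves the claim for $v_n=v=\varphi$. The general case follows by density of $C_c(\Omega)$.
\end{proof}

We call $v\in L^2(m)$ \emph{band-limited} if $v\in\cB(\Lambda)$ for some $\Lambda$.

\begin{proposition}[Band-limited functions]\label{prop:band}
\leavevmode
\begin{enumerate}
\item Every $v\in\cB(\Lambda)$ has a continuous version. There are $v_n\in\cB_n(\Lambda+1)$ with $v_n\to v$ locally uniformly and $\phi(L_n)v_n\to\phi(L)v$ strongly for every continuous $\phi$. In particular $\cE_n(v_n)\to\cE(v)$.
\item Every $L^2$-bounded sequence $w_n\in\cB_n(\Lambda)$ has a subsequence that converges locally uniformly to some $w\in\cH^s$, and along it $\liminf\cE_n(w_n)\geq\cE(w)$.
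\item Fix a labelling. If $v$ is a band-limited competitor, the sequence in part 1 can be chosen to satisfy the discrete constraints. If $t>d/2$ and $t\geq s$, every competitor in $\cH^t$ is a limit of band-limited competitors, locally uniformly and in energy. Band-limited competitors exist.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:interior}(2) to $L_nw_n$, and then Lemma~\ref{lem:interior}(1). An $L^2$-bounded sequence $w_n\in\cB_n(\Lambda)$ is thus bounded on each $K$, and there
\begin{equation}\label{eq:equi}
|w_n(x)-w_n(y)|\leq C(|x-y|+\eps_n)^{1/2}.
\end{equation}
By the Arzel\`a--Ascoli argument, every subsequence has a locally uniformly convergent subsequence.

1. By density of $C_c(\Omega)$ there are $g_n\to v$ strongly. Let $v_n=\chi(L_n)g_n$, where $\chi$ is continuous, equals one on $[0,\Lambda]$ and vanishes beyond $\Lambda+1$. The claims follow from Lemma~\ref{lem:calculus} and the compactness just shown.

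2. The limit $w$ lies in $L^2(m)$, and $\iota_nw_n\to\iota w$ weakly in $L^2(\Omega)$. Apply part 1 to $v=P_{\Lambda'}w$. Then
\[
\cE_n(w_n)\geq2\langle w_n,(\kappa+L_n)^sv_n\rangle-\cE_n(v_n)\to\cE(P_{\Lambda'}w),
\]
and we let $\Lambda'\to\infty$.

3. By part 1, Lemma~\ref{lem:interior}(2) passes to the continuum: $\sup_K|v|\leq C\Lambda^{d/4}\|v\|_2$ for $v\in\cB(\Lambda)$ and $\Lambda\geq1$. Summing dyadic blocks shows that $P_\Lambda v\to v$ locally uniformly when $v\in\cH^t$ and $t>d/2$.

For $\varphi\in C_c^\infty(\Omega)$ the function $L\varphi$ is bounded, and the Markov property gives $\|e^{-rL}\varphi-\varphi\|_\infty\leq r\|L\varphi\|_\infty$. Thus $\varphi$ is a locally uniform limit of functions $P_\Lambda e^{-rL}\varphi$. Evaluation at $z_1,\dots,z_N$ therefore maps the band-limited functions onto a dense subspace of $\R^N$, hence onto $\R^N$. Choose band-limited $e^1,\dots,e^N$ with $e^i(z_j)=\delta_{ij}$. Vanishing errors in the constraints are corrected by adding vanishing multiples of the $e^i$, or of their sequences from part 1.
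\end{proof}

In particular, $\limsup_nE_n\leq\cE(v)$ for every competitor $v\in\bigcap_t\cH^t$, and $\limsup_nE_n\leq E_\infty<\infty$ if $s>d/2$. By part 1, Proposition~\ref{prop:osc} and \eqref{eq:SJ} with $J=1$ also pass to the continuum and give
\begin{equation}\label{eq:contosc}
|v(x)-v(y)|\leq C|x-y|^{1/2}\big(\|Lv\|_1+\|L^2v\|_2\big)\qquad\text{for }v\in\cB(1),\ x,y\in K .
\end{equation}

\subsection{Hitting Times and Low Frequencies}

Let $f_t(x)=\mathbf P_x(\tau_n>t)$ and $q_n(t)=\mathbf P(\tau_n>t)=\int f_t\dd\pi_n$. Then $f_t=e^{-tL_n^B}1$ on $V_n\setminus B$, where $L_n^B$ is the operator with Dirichlet condition on $B$, and $f_t=0$ on $B$. By self-adjointness,
\begin{equation}\label{eq:ft}
\int f_t^2\dd\pi_n=q_n(2t),\qquad\frac{\mathrm d}{\mathrm dt}\|f_t\|_2^2=-2\cD_n(f_t),\qquad\cD_n(f_t)\leq\frac Ct .
\end{equation}

\begin{lemma}[Tightness]\label{lem:tight}
We have $\lim_{t\to\infty}\limsup_nq_n(t)=0$, so \eqref{eq:H} holds for $s\leq2$. If $\Omega$ is the torus, then $q_n(t)\leq e^{-ct}$.
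\end{lemma}

\begin{proof}
Let $K\supset B$. Since $f_t$ vanishes on $B$, Lemma~\ref{lem:poincare} gives $\|f_t\one_K\|_2^2\leq C_K\cD_n(f_t)$. Hence $q_n(t)\leq C_Kt^{-1/2}+\pi_n(V_n\setminus K)$. On the torus, take $K=\Omega$ and use \eqref{eq:ft} with Gr\"onwall's lemma.
\end{proof}

\begin{proposition}[Low frequencies]\label{prop:low}
Let $\kappa=0$ and assume \eqref{eq:H}. For every $K$,
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\ \sup\{\osc_Ku:u\in\cB_n(\delta),\ \cE_n(u)\leq1\}=0 .
\]
\end{proposition}

\begin{proof}
We may assume $B\subset K$. Fix an integer $J\geq s$. For $\delta\leq1$, let $\cB_n^0(\delta)$ be the mean-zero functions in $\cB_n(\delta)$, and put
\[
\omega=\omega_n(\delta)=\delta^J+\sup\{\|F\|_1:F\in\cB_n^0(\delta),\ \|F\|_2\leq1\}\leq C .
\]
This space is invariant under $L_n$. So for $F\in\cB_n^0(\delta)$, Proposition~\ref{prop:osc} gives
\begin{equation}\label{eq:omega}
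\max_K|F|\leq C\omega\|F\|_2,\qquad\osc_KF\leq C\omega\|L_nF\|_2 .
\end{equation}

We claim that there are $\delta_0$ and $n_0$ such that
\begin{equation}\label{eq:key}
\omega_n(\delta)\leq C\big(q_n(1/\delta)^{1/2}+\delta^J\big)\qquad\text{for all }\delta\leq\delta_0,\ n\geq n_0 .
\end{equation}
Let $F\in\cB_n^0(\delta)$ with $\|F\|_2\leq1$, and set $T=1/\delta$ and $F^t=e^{tL_n}F$. For $t\leq T$ we have $\|F^t\|_2\leq e$ and $\|F^t-F\|_2\leq e\delta t$. Fix a vertex $o\in B$. By \eqref{eq:omega}, $|F(o)|\leq C$ and
\[
|F^t(y)-F(o)|\leq\osc_BF^t+|F^t(o)-F(o)|\leq C\omega(\delta+\delta t)\qquad\text{for vertices }y\in B,\ t\leq T.
\]
The process $F^t(X_t)$ is a martingale. Stopping it at $\tau_n\wedge T$ gives
\[
\int|F-F(o)|\dd\pi_n\leq C\omega\big(\delta+\Ex[\delta\tau_n;\tau_n\leq T]\big)+\Ex\big[|F^T(X_T)-F(o)|;\tau_n>T\big].
\]
Since $X_T$ has law $\pi_n$, the last term is at most $Cq_n(T)^{1/2}$ by the Cauchy--Schwarz inequality. Since $F$ has mean zero, $\|F\|_1\leq2\|F-F(o)\|_1$. Therefore
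\[
\omega\leq\delta^J+C\omega\big(\delta+\Ex[\delta\tau_n\wedge1]\big)+Cq_n(1/\delta)^{1/2}.
\]
For any $t$ we have $\Ex[\delta\tau_n\wedge1]\leq\delta t+q_n(t)$. By Lemma~\ref{lem:tight} we can choose $t$, then $n_0$ and $\delta_0$, so that the middle term is at most $\omega/2$. This proves \eqref{eq:key}.

Now let $u\in\cB_n(\delta)$ with $\cE_n(u)\leq1$. We may assume that $u$ has mean zero. If $s\leq2$, then $\|L_nu\|_2\leq1$, and the result follows from \eqref{eq:omega}, \eqref{eq:key} and Lemma~\ref{lem:tight}.

If $s>2$, let $\delta_k=2^{-k}\delta$ and $u^k=(P_{\delta_k}-P_{\delta_{k+1}})u$ for $k\geq0$. Then $\|L_nu^k\|_2^2\leq C\delta_k^{2-s}\cE_n(u^k)$ and $\sum_k\cE_n(u^k)\leq1$. By \eqref{eq:omega}, \eqref{eq:key} and the Cauchy--Schwarz inequality,
\[
(\osc_Ku)^2\leq C\sum_{k\geq0}\delta_k^{2-s}\big(q_n(1/\delta_k)+\delta_k^{2J}\big)\leq C\,\Ex\big[\tau_n^{s-2};\tau_n>1/\delta\big]+C\delta .
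\]
The result follows from \eqref{eq:H}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}

\subsubsection{Well-Posed Case}

Assume $n\eps_n^{2s}\to0$, which by L.1 forces $s>d/2$. If $\kappa=0$, assume \eqref{eq:H} as well. For every $K$ and $\gamma>0$ there are $\Lambda$ and $C_\gamma$ such that, for large $n$, every $u$ has a decomposition $u=w+c+g$ with $c$ constant and
\begin{equation}\label{eq:decomp}
w\in\cB_n(\Lambda),\quad\|w\|_2\leq C_\gamma\cE_n(u)^{1/2},\quad\cE_n(w+c)\leq\cE_n(u),\quad\max_K|g|\leq\gamma\,\cE_n(u)^{1/2}.
\end{equation}
For $\kappa>0$, take $w=P_\Lambda u$ and $c=0$, and use \eqref{eq:high}. For $\kappa=0$, take $w=(P_\Lambda-P_\delta)u$, let $c$ be a value of $P_\delta u$ on $K$, and use Proposition~\ref{prop:low} as well. With Lemma~\ref{lem:interior}(2), this gives the Morrey inequality
\begin{equation}\label{eq:morrey}
\osc_Ku\leq C\,\cE_n(u)^{1/2}.
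\end{equation}

Fix a labelling, and let $K$ contain the $z_i$ in its interior. We know that $\limsup_nE_n\leq E_\infty<\infty$. Decompose $u_n=w_n+c_n+g_n$ as in \eqref{eq:decomp}. The constraint at $z_{n,1}$ shows that $c_n$ is bounded. Apply Proposition~\ref{prop:band}(2) to $w_n+c_n$, along a subsequence that realizes $\liminf_nE_n$. We obtain $w\in\cH^s$ with $\cE(w)\leq\liminf_nE_n$ and $|w(z_i)-\ell_i|\leq\gamma E_\infty^{1/2}$. As a function of $\ell$, the quantity $E_\infty^{1/2}$ is a seminorm on $\R^N$, and so it is continuous. Letting $\gamma\to0$ gives $E_n\to E_\infty$. By \eqref{eq:morrey}, this limit is positive if $\ell$ is not constant.

Let $v$ be a band-limited competitor, and let $v_n$ be its sequence from Proposition~\ref{prop:band}(3). The function $v_n-u_n$ vanishes at the labelled vertices, so minimality of $u_n$ gives $\cE_n(v_n-u_n)=\cE_n(v_n)-E_n$. By \eqref{eq:morrey},
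\[
\limsup_n\max_K|v-u_n|\leq C\big(\cE(v)-E_\infty\big)^{1/2}.
\]
By Proposition~\ref{prop:band}(3) this extends to all competitors. The sample is dense in $\Omega$. Hence all minimizing sequences are locally uniformly Cauchy, they have a common limit $u_\infty$, and $u_n\to u_\infty$ locally uniformly. The method is consistent.

Part 3 also follows under these hypotheses, which are shown below to be necessary. We have $E_\infty\leq\cE(u^*)$ for every $N$. By \eqref{eq:decomp} and \eqref{eq:equi}, the limits $u_\infty$ have a modulus of continuity on each $K$ that does not depend on $N$. They agree with $u^*$ at $x_1,\dots,x_N$, so they converge to $u^*$ locally uniformly as $N\to\infty$.

\subsubsection{Ill-Posed Case}

Assume that the method is consistent. By \eqref{eq:smalls}, $s>d/2$. Call a sequence $v_n$ \emph{null} if $\cE_n(v_n)$ is bounded and $\cE_n(v_n,w_n)\to0$ for every $\Lambda$ and every $L^2$-bounded sequence $w_n\in\cB_n(\Lambda)$. Functions that are defined only along a subsequence are set to zero for the other $n$.

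Take $N=2$ and $\ell=(0,1)$, and let $v_n$ be null with $v_n(z_{n,1})=0$. We claim that
\begin{equation}\label{eq:null}
v_n(z_{n,2})\to0 .
\end{equation}
Let $w$ be a band-limited competitor and $w_n$ its sequence from Proposition~\ref{prop:band}(3). Then $\cE_n(w_n-u_n)\to\cE(w)-E_\infty$, which can be made arbitrarily small, and $\cE_n(v_n,w_n)\to0$. So $\cE_n(v_n,u_n)\to0$. The function $v_n-v_n(z_{n,2})u_n$ vanishes at both labelled vertices, so $\cE_n(v_n,u_n)=v_n(z_{n,2})E_n$. Since $E_n\to E_\infty>0$, this proves \eqref{eq:null}.

If $n\eps_n^{2s}\geq c>0$ along a subsequence, then $\one_{\{z_{n,2}\}}$ is null along it by \eqref{eq:top}. This contradicts \eqref{eq:null}. Hence $n\eps_n^{2s}\to0$.

Now let $\kappa=0$. Subtracting constants keeps a sequence null. Thus every null sequence satisfies
\begin{equation}\label{eq:nullosc}
\osc_Bv_n\to0 .
\end{equation}
Otherwise, pass to a subsequence along which the vertices of maximum and minimum converge, and use \eqref{eq:null} to compare each with a fixed sample point different from both limits.

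Suppose that \eqref{eq:H} fails. We construct a null sequence whose Laplacian stays positive on $B$. In the rest of this proof, norms are taken with respect to $\pi_n$, which changes them by bounded factors.

\emph{Step 1: choice of a time.} By Lemma~\ref{lem:tight}, $\beta:=s-2>0$. Write $q=q_n$ and
\[
I(t)=\Ex(\tau_n^\beta-t^\beta)_+=\int_t^\infty\beta r^{\beta-1}q(r)\dd r .
\]
Since $I(t)\geq(1-2^{-\beta})\Ex[\tau_n^\beta;\tau_n>2t]$, along a subsequence there are $T'=T_n'\to\infty$ with $I(T')\geq c>0$. For large $n$, some $T\in[\sqrt{T'},T']$ satisfies
\begin{equation}\label{eq:goodT}
T^\beta q(T)\leq4I(T).
\end{equation}
If not, then $(\log I)'(t)\leq-4\beta/t$ on this interval, so $I(\sqrt{T'})\geq T'^{2\beta}I(T')$. This contradicts $I(\sqrt{T'})\leq I(T')+T'^\beta$. Note that $T\to\infty$ and $I(T)\geq c$.

\emph{Step 2: a source with little mass on $B$.} Fix $\vartheta>0$ with $10\vartheta\beta\leq\pi_n(B)/4$ for large $n$, and define
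\[
G_n=\frac1{I(T)}\int_T^\infty\beta t^{\beta-1}e^{-\vartheta tL_n}f_t\dd t .
\]
Then $G_n\geq0$ and $\int G_n\dd\pi_n=1$. Outside $B$ we have $L_nf_t=-\partial_tf_t\geq0$. On $B$ we have $L_nf_t\leq0$. The total integral is zero, so $\|L_nf_t\|_1=2|q'(t)|$. The semigroup contracts $L^1$ and $f_t$ vanishes on $B$, so
\[
\int_Be^{-\vartheta tL_n}f_t\dd\pi_n\leq\|e^{-\vartheta tL_n}f_t-f_t\|_1\leq2\vartheta t|q'(t)|.
\]
Integrating by parts and using \eqref{eq:goodT}, we obtain
\begin{equation}\label{eq:GB}
\int_BG_n\dd\pi_n\leq2\vartheta\beta\,\frac{T^\beta q(T)+I(T)}{I(T)}\leq\frac{\pi_n(B)}4 .
\end{equation}

\emph{Step 3: its energy.} We have $\|f_t\|_2^2\leq q(t)$. For $j\geq0$ and $t,r\geq T$, the operator $L_n^{\beta+j}e^{-\vartheta(t+r)L_n}$ has norm at most $CT^{-j}(t+r)^{-\beta}$. With $k(t)=(t^\beta q(t))^{1/2}$, Schur's test gives
\begin{align*}
\langle G_n,L_n^{\beta+j}G_n\rangle&\leq\frac{CT^{-j}}{I(T)^2}\int_T^\infty\!\!\int_T^\infty\frac{(tr)^{\beta/2}}{(t+r)^\beta}\,k(t)k(r)\,\frac{\mathrm dt}t\,\frac{\mathrm dr}r\\
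&\leq\frac{CT^{-j}}{I(T)^2}\int_T^\infty k(t)^2\,\frac{\mathrm dt}t\leq\frac{CT^{-j}}{I(T)}\leq CT^{-j}.
\end{align*}

\emph{Step 4: contradiction.} Solve $L_nH_n=1-G_n$. Step 3 with $j=0$, $j=s$ and $j=2$ gives $\cE_n(H_n)\leq C$, $\|L_n^sH_n\|_2\to0$ and $\cE_n(G_n)\to0$. Thus $H_n$ and $G_n$ are null. By \eqref{eq:nullosc} and \eqref{eq:GB}, we have $1/2\leq L_nH_n\leq1$ on $B$ for large $n$. After subtracting constants, we also have $\max_B|H_n|\to0$. Apply Lemma~\ref{lem:local} to $H_n$ on a fixed ball in the interior of $B$. The limit is $v=0$, so the right side of \eqref{eq:weak} vanishes. For $\varphi\geq0$ with $\varphi\not\equiv0$, the left side is bounded away from zero. This contradiction proves \eqref{eq:H}. \qed

\subsection{Proof of Theorem~\ref{thm:barrier}}

Here $m=\mu$ and $L=-\rho\Delta-2\nabla\rho\cdot\nabla$. The first step is to find wide regions where $\rho$ is small and roughly constant.

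\begin{lemma}[Plateaus]\label{lem:plateau}
Let $\rho\in C_b^\infty(\R^d)$ be a probability density and $\gamma>0$. There are points $y_k$ with $0<\delta_k:=\rho(y_k)\to0$ such that, with $r_k=\delta_k^\gamma$,
\[
\delta_k/2\leq\rho\leq2\delta_k\quad\text{and}\quad|\nabla\rho|\leq C\delta_k/r_k\qquad\text{on }B(y_k,cr_k).
\]
\end{lemma}

\begin{proof}
We first find such points with $\rho\leq2\delta_k$ on $B(y_k,r_k)$. Suppose that there are none. Then there is $\delta_0>0$ such that every $y$ with $0<\rho(y)<\delta_0$ is within distance $\rho(y)^\gamma$ of a point where $\rho=2\rho(y)$. Iterate this and sum the geometric series. For every $\delta\leq\delta_0$, each point of $\overline\Omega$ is then within $C\delta^\gamma$ of $\{\rho\geq\delta\}$.

The set $\{\rho\geq\delta_0\}$ is bounded, because $\rho$ is Lipschitz and integrable. So $\overline\Omega$ is compact. Let $p$ be a point of $\overline\Omega$ with maximal norm. It is a limit of points outside the support, so all derivatives of $\rho$ vanish at $p$. This contradicts $\sup_{|x-p|\leq C\delta^\gamma}\rho(x)\geq\delta$ for small $\delta$.

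Let $j\geq1/\gamma$ be an integer. The interpolation inequality between $C^0$ and $C^{j+1}$ on a ball gives $|\nabla\rho|\leq C(\delta_k/r_k+r_k^j)\leq C\delta_k/r_k$ on $B(y_k,r_k/2)$. The lower bound on $\rho$ follows if $c$ is small.
\end{proof}

Let $s>3$ and $\beta=\min\{s-2,2\}>1$. Apply the lemma with $\gamma(d+4)<\beta-1$. Let $\varphi_k\geq0$ be a rescaled smooth bump on $B(y_k,cr_k)$ with $\int\varphi_k\dd\mu=1$. Then
\[
\|\varphi_k\|_2^2\leq C\delta_k^{-1}r_k^{-d},\qquad\|L\varphi_k\|_2^2\leq C\delta_kr_k^{-d-4}\to0 .
\]
H\"older's inequality for the spectral measure gives $\|L^{\beta/2}\varphi_k\|_2^2\leq C\delta_k^{\beta-1}r_k^{-d-2\beta}\to0$.

The function $1-\varphi_k$ is orthogonal to the kernel of $L$, and its spectral part above $1$ has norm at most $\|L\varphi_k\|_2$. So we can choose $\lambda_k>0$ such that $F_k=\one_{[\lambda_k,1]}(L)(1-\varphi_k)$ satisfies $\|F_k-(1-\varphi_k)\|_2\to0$. Put $H_k=L^{-1}F_k\in\cB(1)$. Then
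\[
\cE(H_k)\leq\|L^{\beta/2}\varphi_k\|_2^2\to0,\qquad\|LH_k\|_1\leq2+o(1),\qquad\|L^2H_k\|_2\to0 .
\]
By \eqref{eq:contosc}, after adding constants, a subsequence of $H_k$ converges locally uniformly to a function $H$. The supports of the $\varphi_k$ leave every compact subset of $\Omega$. Hence $LH=1$ on $\Omega$ in the sense of distributions, and $H$ is smooth by elliptic regularity.

Both $\nabla H$ and $\nabla^2H$ vanish almost everywhere on any level set of $H$. Since $LH=1$, all level sets are null. The function $H$ does not depend on the sample, so $H(x_1)\neq H(x_2)$ almost surely. Then
\[
\frac{H_k-H_k(x_1)}{H_k(x_2)-H_k(x_1)}
\]
are band-limited competitors whose energies tend to zero. Thus $E_\infty=0$, and $E_n\to0$ by Proposition~\ref{prop:band}. If $d\geq6$, every $s\leq3$ is covered by \eqref{eq:smalls}. \qed

\subsection{Proof of Theorem~\ref{thm:nolearning}}

We first show that any labels can be fitted at no cost by functions of the two noise coordinates.

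\begin{lemma}[Vanishing energy]\label{lem:free}
Under the hypotheses of Theorem~\ref{thm:nolearning}, almost surely $E_n\to0$ for every $N$ and all labels at $x_1,\dots,x_N$.
\end{lemma}

\begin{proof}
By \eqref{eq:smalls} we may assume $s>3$. Let $W=(b_1\xi_1^2+b_2\xi_2^2)/2$ and $A_j=\partial_j^2-2b_j\xi_j\partial_j$. On functions of $(\xi_1,\xi_2)$ we have $L=-\rho(A_1+A_2)$. For $\nu\geq1$ define
\[
\phi_\nu(\xi_1)=\int_0^\infty e^{2b_1t\xi_1-b_1t^2}t^{\nu-1}\dd t=e^{b_1\xi_1^2}\int_0^\infty e^{-b_1(t-\xi_1)^2}t^{\nu-1}\dd t .
\]
The operator $A_1$ acts on the exponential in the first integral as $-2b_1t\,\partial_t$. Integration by parts gives $A_1\phi_\nu=2b_1\nu\phi_\nu$.

For $p\in\R$, let $\chi=\chi_{\nu,p}$ solve $A_2\chi=-2b_1\nu\chi$ with $\chi(p)=1$ and $\chi'(p)=0$. The function $Y=\chi'^2+2b_1\nu\chi^2$ satisfies $|Y'|\leq4b_2|\xi_2|Y$. Hence
\begin{equation}\label{eq:chi}
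|\chi_{\nu,p}(\xi_2)|\leq e^{b_2(\xi_2^2+p^2)},\qquad|\chi_{\nu,p}'(\xi_2)|\leq C_{\nu,p}\,e^{b_2\xi_2^2}.
\end{equation}
Every linear combination $H$ of the products $\phi_\nu(\xi_1)\chi_{\nu,p}(\xi_2)$ therefore satisfies $LH=0$ pointwise. Moreover, $H$ and each of its derivatives are bounded by $e^{2W}$ times a polynomial in $\xi_1,\xi_2$.

These functions interpolate arbitrary labels. Indeed, the points $x_i$ almost surely have distinct $\xi_1$-coordinates. Suppose that $\sum_ic_iH(x_i)=0$ for all such $H$, with $c\neq0$. Among the indices with $c_i\neq0$, let $k$ maximize $\xi_1(x_i)$, and take $p=\xi_2(x_k)$. If $\xi<\xi'$, then $\phi_\nu(\xi)/\phi_\nu(\xi')\to0$ as $\nu\to\infty$, because this ratio is the mean of $e^{-2b_1t(\xi'-\xi)}$ under a law in $t$ that escapes to infinity. Divide the relation by $\phi_\nu(\xi_1(x_k))$ and let $\nu\to\infty$. The first bound in \eqref{eq:chi} is uniform in $\nu$, so $c_k=0$, a contradiction.

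Choose $H$ with $H(x_i)=\ell_i$. Let $\zeta$ be smooth, with $\zeta=1$ on $(-\infty,0]$ and $\zeta=0$ on $[1,\infty)$, and put $v_r=\zeta(W-r)H$. Since $C_c^\infty$ is a form core, $C_b^\infty$ is contained in the domain of $L$, and it is invariant under $L$. So for large $r$, the function $v_r$ is a competitor that lies in every $\cH^t$.

For integers $j\geq1$, the function $L^jv_r$ is supported in $\{r\leq W\leq r+1\}$. This set has $\mu$-measure at most $e^{-r}$. On it, $\rho$ and each of its derivatives are $O(r^Ce^{-r})$, while each derivative of $v_r$ is $O(r^Ce^{2r})$. Hence
\[
\|L^jv_r\|_2^2\leq C_jr^{C_j}e^{(3-2j)r}.
\]
Interpolating between consecutive $j$ gives $\cE(v_r)\leq Cr^Ce^{(3-s)r}\to0$. Proposition~\ref{prop:band} completes the proof.
\end{proof}

It remains to turn this into a lower bound on the error in a fixed ball. We test $u_n$ against a polynomial in $L_n$, because polynomials have finite range.

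Define the polynomial $S_j$ of degree $j-1$ by $S_j(\sin^2\vartheta)=\big(\sin(j\vartheta)/(j\sin\vartheta)\big)^2$. It maps $[0,1]$ into itself and $S_j(0)=1$. By Markov's inequality for polynomials, $|S_j'|\leq2j^2$ on $[0,1]$. Fix $t>0$ and set
\[
\Lambda_n=C_1\eps_n^{-2},\qquad j_n=\lceil t\sqrt{\Lambda_n}\rceil,\qquad k=\lceil s/2\rceil,\qquad p_n(\lambda)=\big(1-S_{j_n}(\lambda/\Lambda_n)\big)^k .
\]
On $[0,\Lambda_n]$, which contains the spectrum of $L_n$, we have $0\leq p_n\leq\min\{1,C_t\lambda^{s/2}\}$. Also, locally uniformly in $\lambda$,
\[
p_n(\lambda)\to p^t(\lambda):=\Big(1-\frac{\sin^2(t\sqrt\lambda)}{t^2\lambda}\Big)^k .
\]

Let $\varphi\in C_c(\R^d)$ have $\|\varphi\|_2=1$ and support in $B(0,R_0)$, and put $g_n=p_n(L_n)\varphi$. Each application of $L_n$ enlarges the support by at most $\eps_n$. So $g_n$ is supported in $\{|x|\leq R\}$ with $R=R_0+kt\sqrt{C_1}$. By Lemma~\ref{lem:calculus} and the tightness of the spectral measures of $\varphi$, we have $g_n\to p^t(L)\varphi$ strongly. In particular $\limsup_n\|g_n\|_2\leq1$. By Lemma~\ref{lem:free},
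\[
|\langle u_n,g_n\rangle|\leq C_tE_n^{1/2}\to0 .
\]
The Cauchy--Schwarz inequality now gives, for every $N$,
\[
\liminf_n\|(u_n-u^*)\one_{\{|x|\leq R\}}\|_2\geq\lim_n\langle u^*-u_n,g_n\rangle=\langle u^*,p^t(L)\varphi\rangle .
\]
As $t\to\infty$, $p^t\to\one_{(0,\infty)}$ pointwise, so the right side tends to $\langle u^*-\int u^*\dd\mu,\varphi\rangle$. The supremum of this over $\varphi$ is $\operatorname{Var}_\mu(u^*)^{1/2}$. Choose $\varphi$ and then $t$ according to $\gamma$. These choices, and hence $R$, do not depend on $N$ or on the sample. \qed

\subsection{Proof of Theorem~\ref{thm:light}}

Take $B=\overline B(0,1)$. Choose $t_*\in(0,1]$ with $\eta(t_*)>0$, and put $r=t_*\eps/4$. By \eqref{eq:trim}, $\rho$ changes by a factor of at most two over distances $10\eps$ in $B(0,R_n+1)$. Consider the cubes of a grid of side $r/(4\sqrt d)$ that meet $B(0,R_n+2\eps)$. Each has an expected number of sample points much larger than $\log n$, so there are at most $n$ of them. By Chernoff's bound and the Borel--Cantelli lemma, almost surely, for large $n$ they all satisfy $\mu(Q)/2\leq\mu_n(Q)\leq2\mu(Q)$. In particular,
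\begin{equation}\label{eq:counts}
c\rho(y)\eps^d\leq\mu_n(B(y,r))\leq\mu_n(B(y,2\eps))\leq C\rho(y)\eps^d\quad\text{for }|y|\leq R_n,
\end{equation}
and $\deg_n\leq C\rho$ on $V_n$.

\begin{lemma}[Weighted Poincar\'e inequality]\label{lem:hardy}
For all $R\geq2$ and all $u:V_n\to\R$ that vanish on $B$,
\[
\frac1n\sum_{x\in V_n,\ |x|\leq R}\rho(x)u(x)^2\leq CR^{d+2}\,\cD_n(u).
\]
\end{lemma}

\begin{proof}
We may assume $R\leq R_n$. For $|y|\leq R-r$, let $\bar u(y)$ be the average of $u$ over the vertices in $B(y,r)$. Define
\[
e(y)=\frac1{n\eps^d}\sum_{x,x'\in V_n\cap B(y,3r)}a_{xx'}(u(x)-u(x'))^2,
\]
so that $\int e\dd y\leq C\cD_n(u)$. If $x\in B(y,3r)$ and $x'\in B(y,r)$, then $a_{xx'}\geq c/(n\eps^{d+2})$. Jensen's inequality and \eqref{eq:counts} give
\begin{equation}\label{eq:cell}
\frac{\rho(y)}{n\eps^d}\sum_{x\in V_n\cap B(y,3r)}(u(x)-\bar u(y))^2\leq C\eps^2e(y).
\end{equation}
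Averaging over the vertices of $B(y',r)$, we get $\rho(y)^2(\bar u(y')-\bar u(y))^2\leq C\eps^2e(y)$ whenever $|y'-y|\leq r$ and $|y'|\leq R-r$.

Let $k=\lceil R/r\rceil$, and let $1=t_0>\dots>t_k=1/(2R)$ be equally spaced. Then $\bar u(t_ky)=0$, and $\rho(y)\leq C\rho(t_iy)$ by \eqref{eq:light}. Telescoping along the points $t_iy$ gives
\[
\int_{|y|\leq R-r}\rho^2\bar u^2\dd y\leq Ck\eps^2\sum_{i<k}\int e(t_iy)\dd y\leq Ck^2\eps^2(2R)^d\,\cD_n(u)\leq CR^{d+2}\cD_n(u).
\]
For each vertex $x$ with $|x|\leq R$, the set of $y$ with $|y|\leq R-r$ and $|y-x|<3r$ has volume at least $c\eps^d$. Integrate $u(x)^2\leq2\bar u(y)^2+2(u(x)-\bar u(y))^2$ over this set and sum over $x$ with weight $\rho(x)/n$. The lemma follows from \eqref{eq:counts}, \eqref{eq:cell} and the last display.
\end{proof}

The vertices in $B$ lie in one component of the graph. Applying the lemma to the indicator of all other components shows that the graph is connected. Since $R_n\to\infty$, G.1 holds.

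For $R\geq2$ and $\delta\leq1$, let $S=\{x\in V_n:|x|\leq R,\ \rho(x)^{1-\alpha}\geq\delta\}$. On $S$ we have $\deg_n^\alpha\leq C\rho/\delta$. Since $0\leq f_t\leq1$, Lemma~\ref{lem:hardy} gives
\[
\|f_t\|_2^2\leq CR^{d+2}\delta^{-1}\cD_n(f_t)+m_n(V_n\setminus S).
\]
Use \eqref{eq:ft} with Gr\"onwall's lemma, and bound the last term through $\mu_n(Q)\leq2\mu(Q)$. We obtain, uniformly in large $n$,
\[
q_n(2t)\leq C\exp\big(-c\delta tR^{-d-2}\big)+C\mu(|x|>R-1)+C(1-\alpha)\delta R^d .
\]

If $\alpha=1$, take $\delta=1$ and $R=t^{1/(d+3)}$. By \eqref{eq:light}, $q_n(t)$ decays faster than every power of $t$, uniformly in $n$. So \eqref{eq:H} holds for every $s$.

If $\alpha=0$, take $R=t^\gamma$ and $\delta=t^{-1+(d+3)\gamma}$ with $\gamma>0$ small. Then $q_n(2t)\leq C_\gamma t^{-1+(2d+3)\gamma}$ for large $t$. So \eqref{eq:H} holds for every $s<3$.

In both cases Theorem~\ref{thm:criterion} gives consistency. \qed

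\end{document}
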